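# Expected Resolvents of Orthogonally Invariant Models and Minimax Estimators of a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S=\Sigma^{1/2}\Gamma B\Gamma^t\Sigma^{1/2}$, where $\Sigma: p\times p$ is positive definite, $B\neq0$ is positive semidefinite and $\Gamma$ is uniform on the orthogonal group. For every $\lambda>0$ we show that $E[S(S+\lambda I)^{-1}]$ lies, in the Loewner order, between the two matrices obtained from the prediction of free probability by removing and adding five degrees of freedom. Nothing further is assumed about $p$ or the two spectra. When $S$ is a real Wishart matrix with $n$ degrees of freedom, the bounds can be taken to be the Marchenko–Pastur predictions for $n-1$ and $n+1$ observations. For $n\ge3$ neither number can be improved.

For the entropy loss and $n\ge p$, we deduce that Eaton's minimax estimator of $\Sigma$ and Perron's approximation to it are both within a factor $1+2/(n-p+1)$ of a new explicit minimax estimator. For $n\geq p+2$ the three risk functions are determined, uniformly in $\Sigma$, up to an error depending only on $p/(n-p-1)$.

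*Key words and phrases:* entropy loss, free convolution, Loewner order, Marchenko–Pastur equation, minimax, resolvent, risk.

## 1. Introduction

Suppose that $S\sim W_p(\Sigma,n)$, $n\ge p$, and that $\Sigma$ is to be estimated under the entropy loss $\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p$. Write $S=TT^t=RLR^t$, with $T$ lower triangular, $R$ orthogonal and $L=\operatorname{diag}(\ell_1,\dots,\ell_p)$. The estimator $\hat\Sigma^M=T\operatorname{diag}(d_1,\dots,d_p)T^t$, with $d_k=(n+p+1-2k)^{-1}$, is minimax (James and Stein 1961). Averaging it over all orthonormal bases gives a better estimator $\hat\Sigma^U$ (Eaton 1970). A closed form for $\hat\Sigma^U$ was found for $p=2$ by Sharma and Krishnamoorthy (1983), and a series for $p=3$ by Takemura (1984). By theorem 2.1 of Perron (1990),

$$\hat\Sigma^U=R\operatorname{diag}(\ell_i\psi_i)R^t,\qquad \psi_i=d_1+\sum_{k=1}^{p-1}\delta_k(1-\rho_{ik}),\qquad \delta_k=d_{k+1}-d_k. \tag{1.1}$$

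Here $\rho_{ik}=E(P_k)_{ii}$, where $P_k$ is the orthogonal projection on the row space of $GL^{1/2}$ and $G:k\times p$ has independent standard normal entries. Each $\rho_{ik}$ is the expectation of a ratio of determinants. Perron took the expectations of the numerator and the denominator separately and obtained another minimax estimator, $\hat\Sigma^I$. He gave no bound for the error of this step.

The same difficulty runs through the theory of large covariance matrices. The entries of $S(S+\lambda I)^{-1}$ are ratios of determinants, and $P_k$ is a limiting case of this matrix. Its expectation describes how sampling distorts the eigenvalues and eigenvectors of $\Sigma$. The asymptotic answer is the equation of Marchenko and Pastur (1967), on which nonlinear shrinkage is based (Silverstein 1995, Ledoit and Péché 2011). When the Wishart noise is replaced by any orthogonally invariant noise, the answer is given by free multiplicative convolution (Voiculescu 1991, Biane 1998).

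The finite sample versions known to us carry conditions on the spectra, or errors that depend on them. For $I-EP_k$, Dereziński, Liang, Liao and Mahoney (2020) obtain a relative error $O(r^{-1/2})$ when $k$ is a fixed fraction of $r=\operatorname{tr}L/\|L\|$; see also Dereziński and Rebrova (2024). The dimension-free bounds of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) depend on $\lambda$ and on effective ranks. The local laws of Knowles and Yin (2017) and, for invariant models, of Kargin (2015) and Ding and Ji (2023) assume bounded spectra, usually with regularity conditions. These works also treat fluctuations, other distributions or complex $\lambda$, which we do not.

In this article we show that the expectation can be bounded with absolute constants and without such conditions. For a positive semidefinite $A\ne0$ let

$$N_A(t)=\operatorname{tr}\,tA(I+tA)^{-1},$$

and let $t_x(A)$ be the root of $N_A(t)=x$. We put $t_x=0$ for $x\le0$ and $t_x=\infty$ for $x\ge\operatorname{rank}A$. For positive definite $A$ let

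$$F_x(A)=t_x(A)A\,(I+t_x(A)A)^{-1},$$

with $F_x=I$ for $x\ge p$. This is the ridge smoother with $x$ degrees of freedom: it is nondecreasing in $x$, and its trace is $x$ for $0\le x\le p$. Inequalities between matrices refer to the Loewner order.

For $S=\Sigma^{1/2}\Gamma B\Gamma^t\Sigma^{1/2}$, with $\Gamma$ uniform on $O(p)$, free probability predicts that $E[S(S+\lambda I)^{-1}]$ is close to $F_u(\Sigma)$, where

$$\lambda\,(p-u)\,t_u(\Sigma)\,t_u(B)=u,\qquad 0<u<\operatorname{rank}B. \tag{1.2}$$

Our main result is that

$$F_{u-5}(\Sigma)\le E[S(S+\lambda I)^{-1}]\le F_{u+5}(\Sigma) \tag{1.3}$$

for all $p$, all $\lambda>0$, all positive definite $\Sigma$ and all positive semidefinite $B\neq0$.

Section 2 derives a representation of certain second moments, which reduces the problem to one about traces. Section 3 deduces the sharp result for Wishart matrices. Section 4 shows that Perron's replacement of an expected ratio by a ratio of expectations changes the relevant traces by at most two, and proves (1.3). Section 5 returns to minimax estimation. Two technical lemmas are proved in the appendix, section 6.

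## 2. A representation for second moments

Let $V$ be a random positive semidefinite matrix such that $OVO^t$ has the distribution of $V$ for every $O\in O(p)$. Let $L=\operatorname{diag}(\ell_1,\dots,\ell_p)$ be fixed and positive definite, and set

$$Q=(I+L^{1/2}VL^{1/2})^{-1},\qquad P=I-Q.$$

Changing the signs of coordinates shows that $EP$ is diagonal. Define $\tau_i\geq0$ by

$$EP_{ii}=\tau_i\ell_i/(1+\tau_i\ell_i).$$

To place $EP$ between $F_x(L)$ and $F_y(L)$ it suffices to show that $x\le N_L(\tau_i)\le y$ for each $i$. We begin by averaging over the rotations of one coordinate plane.

**Lemma 2.1.** For $i\ne j$ there is a random variable $\tau\ge0$ such that, with $y_i=(1+\tau\ell_i)^{-1}$ and $y_j=(1+\tau\ell_j)^{-1}$,

$$EQ_{ii}=Ey_i,\qquad EQ_{jj}=Ey_j,\qquad E(Q_{ii}Q_{jj}+Q_{ij}^2)=Ey_iy_j .$$

**Proof.** Take $(i,j)=(1,2)$ and partition $V$ and $L=\operatorname{diag}(\Lambda,\Lambda')$ after the second coordinate. The leading $2\times2$ block of $L^{1/2}QL^{1/2}=(L^{-1}+V)^{-1}$ is

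$$K=(\Lambda^{-1}+M)^{-1},\qquad M=V_{11}-V_{12}(\Lambda'^{-1}+V_{22})^{-1}V_{21}\ge0 .$$

Rotating the first two coordinates of $V$ rotates $M$. Given the eigenvalues $a,b$ of $M$, we may therefore write $M=e^{\theta J}\operatorname{diag}(a,b)e^{-\theta J}$, where $\theta$ is uniform on $[0,2\pi]$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Let $E_\theta$ denote the average over $\theta$.

Put $\alpha=\{(1+\ell_1a)(1+\ell_2b)\}^{1/2}$ and $\beta=\{(1+\ell_1b)(1+\ell_2a)\}^{1/2}$. Inverting the $2\times2$ matrix gives

$$Q_{11}=\frac{\zeta}{1+\ell_1a}+\frac{1-\zeta}{1+\ell_1b},\qquad \zeta=\frac{\alpha^2\cos^2\theta}{\alpha^2\cos^2\theta+\beta^2\sin^2\theta}.$$

We have $E_\theta\zeta=\alpha/(\alpha+\beta)$; this is the integral that gives $\hat\Sigma^U$ for $p=2$. Hence $E_\theta Q_{11}=\omega_a+\omega_b$ and $1-E_\theta Q_{11}=\ell_1(a\omega_a+b\omega_b)$, where

$$\omega_a=\frac{\alpha}{(\alpha+\beta)(1+\ell_1a)},\qquad \omega_b=\frac{\beta}{(\alpha+\beta)(1+\ell_1b)} .$$

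Thus $E_\theta Q_{11}=y_1$ with $\tau=(a\omega_a+b\omega_b)/(\omega_a+\omega_b)$. The ratio

$$\frac{\omega_a^2}{\omega_b^2}=\frac{(1+\ell_1b)(1+\ell_2b)}{(1+\ell_1a)(1+\ell_2a)}$$

is symmetric in $\ell_1,\ell_2$. Consequently $E_\theta Q_{22}=y_2$ with the same $\tau$.

Next, $dM/d\theta=JM-MJ$ gives $dK/d\theta=JK-KJ+K(J\Lambda^{-1}-\Lambda^{-1}J)K$. The $(1,2)$ entry of this identity is

$$\frac{dK_{12}}{d\theta}=\ell_2Q_{22}-\ell_1Q_{11}+(\ell_1-\ell_2)(Q_{11}Q_{22}+Q_{12}^2).$$

The left side has average zero, and $\ell_1y_1-\ell_2y_2=(\ell_1-\ell_2)y_1y_2$. Therefore $E_\theta(Q_{11}Q_{22}+Q_{12}^2)=y_1y_2$ when $\ell_1\ne\ell_2$. By continuity, with $a,b$ fixed, this also holds when $\ell_1=\ell_2$. Now average over $a,b$. □

**Theorem 2.1.** For each $i$,

$$N_L(\tau_i)\,EP_{ii}\le E[P_{ii}(\operatorname{tr}P+1)],\qquad (p-N_L(\tau_i))\,EQ_{ii}\le E[Q_{ii}(\operatorname{tr}Q+1)].$$

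**Proof.** Let $j\neq i$. The function $g(y)=y^2/\{y+(1-y)\ell_j/\ell_i\}$ is convex on $[0,1]$, being a square divided by a positive affine function. Also $g(y_i)=y_iy_j$. Jensen's inequality and lemma 2.1 give

$$\frac{EQ_{ii}}{1+\tau_i\ell_j}=g(EQ_{ii})\le E(Q_{ii}Q_{jj}+Q_{ij}^2).$$

This holds for $j=i$ too, since the left side is then $(EQ_{ii})^2$. Summing over $j$ and using $Q^2\le Q$ proves the second inequality.

Lemma 2.1 also gives $E(P_{ii}P_{jj}+P_{ij}^2)=E(1-y_i)(1-y_j)$. With $x=1-y_i$, the product on the right equals $x^2/\{x+(1-x)\ell_i/\ell_j\}$. The same argument then proves the first inequality. □

## 3. A Marchenko–Pastur equation for finite samples

When $\operatorname{tr}P$ is constant, theorem 2.1 applies at once.

**Theorem 3.1.** For every positive diagonal $L$ and $1\le k\le p-1$,

$$F_{k-1}(L)\le EP_k\le F_{k+1}(L).$$

**Proof.** Take $V=G^tG/\varepsilon$ in section 2 and let $\varepsilon\to0$. Then $P\to P_k$ boundedly. Almost surely no coordinate vector belongs to the range of $P_k$ or is orthogonal to it. Hence $0<E(P_k)_{ii}<1$, and $\tau_i$ has a finite positive limit. Since $\operatorname{tr}P_k=k$, theorem 2.1 gives $k-1\le N_L(\tau_i)\le k+1$ in the limit. □

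For $\lambda>0$ and real $m\ge0$, let $s_m\geq0$ solve the Marchenko–Pastur equation for $m$ observations,

$$\lambda s+N_\Sigma(s)=m, \tag{3.1}$$

and put $\Pi_m=s_m\Sigma(I+s_m\Sigma)^{-1}$. In the next theorem $n<p$ is allowed.

**Theorem 3.2.** Let $S\sim W_p(\Sigma,n)$, with $\Sigma$ positive definite and $n,p\geq1$ integers. For every $\lambda>0$,

$$\Pi_{n-1}\le E[S(S+\lambda I)^{-1}]\le \Pi_{n+1}.$$

For each $n\ge3$, this statement becomes false if $n-1$ is replaced by a larger number or $n+1$ by a smaller one.

**Proof.** We may assume that $\Sigma=L$ is diagonal and $S=L^{1/2}G^tGL^{1/2}$, with $G:n\times p$ standard normal. Append to $L$ a number $q>n$ of diagonal entries equal to $\lambda/q$, and append to $G$ an independent standard normal block $G':n\times q$. The leading $p\times p$ block of the corresponding projection $P_n$ is

$$L^{1/2}G^t\,(GLG^t+\lambda G'G'^t/q)^{-1}GL^{1/2}.$$

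As $q\to\infty$, this converges boundedly to $S(S+\lambda I)^{-1}$ by the law of large numbers. The function $N$ of the enlarged matrix is $N_L(t)+\lambda t/(1+\lambda t/q)$, which tends to $N_L(t)+\lambda t$ uniformly on bounded sets. Theorem 3.1 therefore gives

$$n-1\le\lambda\tau_i+N_L(\tau_i)\le n+1,$$

where $\tau_i$ now refers to $P=S(S+\lambda I)^{-1}$. These are the required bounds.

Suppose that the lower bound holds with some $m>n-1$. Take $p=1$ and $\Sigma=1$, so that $E(S+\lambda)^{-1}\le(\lambda+\lambda s_m)^{-1}$. Letting $\lambda\to0$ gives $1/(n-2)\le1/(m-1)$, a contradiction.

Suppose that the upper bound holds with some $m<n+1$. Take $p=n+2$ and $\Sigma=\operatorname{diag}(1,\dots,1,\varepsilon)$, so that $s_m\le m/(n+1-m)$. Divide the last diagonal entries by $\varepsilon$ and let $\varepsilon\to0$. We obtain $E\operatorname{tr}(W+\lambda I)^{-1}\le m/(n+1-m)$ for $W\sim W_n(I,n+1)$. As $\lambda\to0$ the left side tends to $nE(1/\chi_2^2)=\infty$, again a contradiction. □

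Let $\mu$ be $p$ times the Marchenko–Pastur distribution with ratio $p/n$ and population spectrum that of $n\Sigma$. It satisfies $\int x(x+\lambda)^{-1}\mu(dx)=N_\Sigma(s_n)$ for all $\lambda>0$ (Silverstein 1995).

**Corollary 3.1.** Under the assumptions of theorem 3.2,

$$\Big|E\operatorname{tr}S(S+\lambda I)^{-1}-\int\frac{x}{x+\lambda}\,\mu(dx)\Big|\le1 .$$

**Proof.** Both terms on the left of (3.1) increase with $s$, so $0\le\operatorname{tr}(\Pi_{m+1}-\Pi_m)\le1$. □

## 4. A family of invariant models

Now let $S=\Sigma^{1/2}V\Sigma^{1/2}$ and $P=I-Q=S(S+\lambda I)^{-1}$, where $V=\Gamma B\Gamma^t$, $B$ is fixed and $\Gamma$ is uniform on $O(p)$. The trace of $P$ is no longer constant, and we must control the weighted means of it that appear in theorem 2.1. For this we use Perron's approximation.

Write $e_k(A)$ for the $k$th elementary symmetric function of the eigenvalues of $A$. Every principal minor of $V$ of order $k$ has expectation $e_k(B)/\binom pk$. Hence

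$$E\det(I+zS/\lambda)=\sum_{k=0}^pw_kz^k,\qquad w_k=\lambda^{-k}e_k(\Sigma)e_k(B)\Big/\binom pk .$$

This is the finite free convolution of Marcus, Spielman and Srivastava (2022). Since $\operatorname{tr}P$ is the logarithmic derivative of $\det(I+zS/\lambda)$ at $z=1$, the corresponding ratio of expectations is

$$\bar u=\frac{E[\det(S+\lambda I)\operatorname{tr}P]}{E\det(S+\lambda I)}=\frac{\sum_k kw_k}{\sum_k w_k}.$$

The proof of the next lemma writes an expected ratio exactly as an average of ratios of expectations. It uses the Gaussian integral for an inverse determinant, a device familiar from the supersymmetry method.

**Lemma 4.1.** Let $\Sigma=L$ be positive diagonal and $B$ positive definite. If $\xi=1$ or $\xi=Q_{ii}$, then

$$\left|\frac{E[\xi\operatorname{tr}Q]}{E\xi}-(p-\bar u)\right|\le2 .$$

**Proof.** Rescaling $B$, assume that $\lambda=1$. Put $A=L^{-1}$, so that $Q=A^{1/2}(A+V)^{-1}A^{1/2}$. With $D(z)=\det(zA+V)$ we have $\operatorname{tr}Q=D'(1)/D(1)$. With $\bar h=ED$ we have $p-\bar u=\bar h'(1)/\bar h(1)$.

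For $\Phi:p\times2$ let

$$g(\Phi,V)=(2\pi)^{-p}\exp\{-\tfrac12\operatorname{tr}\Phi^t(A+V)\Phi\}.$$

Then $D(1)g$ is the density of two independent $N(0,(A+V)^{-1})$ columns. Hence $\xi=D(1)\int\chi(\Phi)g\,d\Phi$, with $\chi=1$ or $\chi=\Phi_{i1}^2/\ell_i$ respectively. By Tonelli's theorem,

$$E\xi=\int\chi\,E[gD(1)]\,d\Phi,\qquad E[\xi\operatorname{tr}Q]=\int\chi\,E[gD'(1)]\,d\Phi. \tag{4.1}$$

Fix $\Phi$, and let $O$ be uniform on the group of orthogonal matrices that fix both of its columns. Replacing $V$ by $OVO^t$ changes neither $g$ nor the distribution of $V$. In (4.1) we may therefore replace $D$ by

$$h_A(z)=E_O\det(zA+OVO^t),$$

which depends on $\Phi$ and $V$. Thus $E[\xi\operatorname{tr}Q]/E\xi$ is a weighted average, over $(\Phi,V)$, of the numbers $\nu(A)=h_A'(1)/h_A(1)$.

Now fix both $\Phi$ and $V$. The average of $h_{C^tAC}$ over a uniform $C\in O(p)$ is $\bar h$. So $p-\bar u$ is a weighted average of the numbers $\nu(C^tAC)$. By lemma 6.2c), each of these is within 2 of $\nu(A)$. Hence $|\nu(A)-(p-\bar u)|\le2$ for all $(\Phi,V)$, and the lemma follows. □

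Equation (1.2) can be written $\Theta(u)=1$, where $\Theta(x)=\lambda(p-x)t_x(\Sigma)t_x(B)/x$. Since

$$(p-x)t_x(\Sigma)=\operatorname{tr}(t_x(\Sigma)^{-1}I+\Sigma)^{-1},\qquad x/t_x(B)=\operatorname{tr}B(I+t_x(B)B)^{-1},$$

the function $\Theta$ increases strictly from 0 to $\infty$ on $(0,\operatorname{rank}B)$. The root $u$ therefore exists and is unique.

**Theorem 4.1.** Let $\Sigma$ be positive definite, $B\ne0$ positive semidefinite, $\Gamma$ uniform on $O(p)$ and $S=\Sigma^{1/2}\Gamma B\Gamma^t\Sigma^{1/2}$. For every $\lambda>0$, with $u$ given by (1.2),

$$F_{u-5}(\Sigma)\le E[S(S+\lambda I)^{-1}]\le F_{u+5}(\Sigma),\qquad |E\operatorname{tr}S(S+\lambda I)^{-1}-u|\le4 .$$

**Proof.** We may assume that $\Sigma=L$ is diagonal and $\lambda=1$. If $B$ is replaced by $B+\varepsilon I$ and $\varepsilon\to0$, then $\Theta$ converges pointwise on $(0,\operatorname{rank}B)$, so $u$ converges. Since $EP$ converges as well, we may also assume that $B$ is positive definite.

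We use a symmetry. We have $t_x(A^{-1})=1/t_{p-x}(A)$ and $e_k(A^{-1})=e_{p-k}(A)/\det A$. It follows that inverting both $\Sigma$ and $B$ changes

$$P,\ u,\ \bar u,\ F_x\qquad\text{into}\qquad I-P,\ p-u,\ p-\bar u,\ I-F_{p-x}.$$

Theorem 2.1 and lemma 4.1 give $p-N_L(\tau_i)\le p-\bar u+3$ for every $i$. Hence $EP\ge F_{\bar u-3}(\Sigma)$, and by the symmetry $EP\le F_{\bar u+3}(\Sigma)$. Lemma 4.1 with $\xi=1$ gives $|E\operatorname{tr}P-\bar u|\le2$. It remains to prove that $|\bar u-u|\le2$, and by the symmetry it is enough to prove that $\bar u\le u+2$.

Let $k=\lceil u\rceil$. If $k\ge p-1$, then $\bar u\le p\le u+2$. Otherwise lemma 6.1a) gives

$$\frac{w_{k+1}}{w_k}=\frac{k+1}{p-k}\,\frac{e_{k+1}(\Sigma)}{e_k(\Sigma)}\,\frac{e_{k+1}(B)}{e_k(B)}\le\frac{k}{(k+1)\Theta(k)}<1 .$$

The polynomial $\sum w_jz^j$ is proportional to $z^p\bar h(1/z)$, so its zeros are negative by lemma 6.2a) with $m=0$. Thus $w_j=e_j(\Omega)$ for some positive diagonal $\Omega$, and $\bar u=N_\Omega(1)$. Lemma 6.1b) gives $t_{k+1}(\Omega)\ge w_k/w_{k+1}>1$. Therefore $\bar u<k+1<u+2$. □

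**Corollary 4.1.** Under the assumptions of theorem 4.1, the trace norm of $E[S(S+\lambda I)^{-1}]-F_u(\Sigma)$ is at most 10.

**Proof.** In an eigenbasis of $\Sigma$ both matrices are diagonal. Both lie between $F_{u-5}(\Sigma)$ and $F_{u+5}(\Sigma)$, whose traces differ by at most 10. □

**Example.** Suppose that $\Sigma^{-1/2}S\Sigma^{-1/2}$ is almost surely nonzero and has an orthogonally invariant distribution. Then theorem 4.1 applies conditionally on its eigenvalues. This covers the sample covariance matrix, and any other affine equivariant scatter matrix, of a sample from an elliptical population. No moments are required.

We do not claim that the constant 5 is optimal.

## 5. A minimax estimator and three risk functions

We return to the setting of section 1, with $n\ge p\ge2$ and $\ell_1\ge\dots\ge\ell_p$. Let $L_i$ be $L$ with its $i$th row and column deleted. Perron's estimator $\hat\Sigma^I$ is (1.1) with $\rho_{ik}=1-e_k(L_i)/e_k(L)$. Theorem 3.1 suggests a third choice, $\rho_{ik}=f_{ik}:=F_k(L)_{ii}$. It gives

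$$\hat\Sigma^F=d_1S+\sum_{k=1}^{p-1}\delta_k\,S\,(I+t_k(S)S)^{-1}.$$

Its factors are $\psi_i^F=\sum_{k=1}^pd_k(f_{ik}-f_{i,k-1})$, and the matrix $(f_{ik}-f_{i,k-1})$ is doubly stochastic. Since $x/(1+tx)$ increases and $1/(1+tx)$ decreases in $x$, the estimator has Perron's ordering and shrinkage properties: $\ell_i\psi_i^F$ is nonincreasing and $\psi_i^F$ is nondecreasing in $i$. For $p=2$ it coincides with $\hat\Sigma^U$.

**Theorem 5.1.** Let $\gamma=1+2/(n-p+1)$. If $\hat\Sigma$ is $\hat\Sigma^U$ or $\hat\Sigma^I$, then $\gamma^{-1}\hat\Sigma^F\le\hat\Sigma\le\gamma\hat\Sigma^F$ for every positive definite $S$.

**Proof.** For both estimators,

$$f_{i,k-1}\le\rho_{ik}\le f_{i,k+1}. \tag{5.1}$$

For $\hat\Sigma^U$ this is theorem 3.1. For $\hat\Sigma^I$ we have $\rho_{ik}=\theta\ell_i/(1+\theta\ell_i)$ with $\theta=e_{k-1}(L_i)/e_k(L_i)$. Lemma 6.1b) gives $k-1\le N_{L_i}(\theta)\le k$. Hence $k-1\le N_L(\theta)\le k+1$, which is (5.1).

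Substituting (5.1) in (1.1) and summing by parts, we get

$$\sum_kd_{\max(k-1,1)}(f_{ik}-f_{i,k-1})\le\psi_i\le\sum_kd_{\min(k+1,p)}(f_{ik}-f_{i,k-1}).$$

Finally, $\max_kd_{k+1}/d_k=\gamma$. □

Let $\mathcal R$ denote the risk under the entropy loss. Since $E\operatorname{tr}\Sigma^{-1}\hat\Sigma^M=p$, each of the three estimators satisfies

$$\mathcal R(\Sigma,\hat\Sigma^M)-\mathcal R(\Sigma,\hat\Sigma)=\big(p-E\operatorname{tr}\Sigma^{-1}\hat\Sigma\big)+E\sum_i\log(\psi_i/d_i). \tag{5.2}$$

The first term can be evaluated by the identity of Stein (1977; cf. expression (3.3) of Perron 1990):

$$E\operatorname{tr}\Sigma^{-1}\hat\Sigma=E\Big[(n-p+1)\sum_i\psi_i+\sum_{i\ne j}\frac{\ell_i\psi_i-\ell_j\psi_j}{\ell_i-\ell_j}+2\sum_i\ell_i\frac{\partial\psi_i}{\partial\ell_i}\Big]. \tag{5.3}$$

It applies to $\hat\Sigma^F$, which is smooth in $S$ and for which all the terms in the bracket are bounded.

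**Theorem 5.2.** For $n\ge p$, the estimator $\hat\Sigma^F$ is minimax under the entropy loss.

**Proof.** Fix $k$ and put $y_i=1-f_{ik}$, $v_i=y_i(1-y_i)$ and $v=\sum v_i$. We have

$$\sum_iy_i=p-k,\qquad \frac{\ell_iy_i-\ell_jy_j}{\ell_i-\ell_j}=y_iy_j,\qquad \ell_i\frac{\partial y_i}{\partial\ell_i}=-v_i\Big(1-\frac{v_i}{v}\Big),$$

the last by differentiating $N_L(t_k)=k$. For $\psi_i=y_i$, the bracket in (5.3) is therefore $(n-k)(p-k)-\epsilon_k$, where $\epsilon_k=v-2\sum v_i^2/v$. For $\psi_i=1$ it is $np$. Summation by parts gives

$$d_1np+\sum_k\delta_k(n-k)(p-k)=\sum_kd_k(n+p+1-2k)=p.$$

Hence

$$p-E\operatorname{tr}\Sigma^{-1}\hat\Sigma^F=E\sum_k\delta_k\epsilon_k. \tag{5.4}$$

A sum of independent Bernoulli variables with means $f_{jk}$, $j\ne i$, is integer valued with mean $k-f_{ik}$. Its variance $v-v_i$ is therefore at least $f_{ik}(1-f_{ik})=v_i$. Thus $v_i\le v/2$ and $\epsilon_k\ge0$.

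The second term of (5.2) is nonnegative because the logarithm is concave and $(f_{ik}-f_{i,k-1})$ is doubly stochastic. □

We can now say how much these estimators gain over $\hat\Sigma^M$. With $\mu$ as in section 3, define

$$\lambda_k=\frac{n-k}{t_k(\Sigma)},\qquad \bar\psi(x)=d_1+\sum_{k=1}^{p-1}\frac{\delta_k\lambda_k}{x+\lambda_k},\qquad \Delta(\Sigma)=\int\log\bar\psi\,d\mu-\sum_k\log d_k .$$

**Theorem 5.3.** Let $n\ge p+2$ and $\kappa=p/(n-p-1)$. If $\hat\Sigma$ is $\hat\Sigma^U$, $\hat\Sigma^I$ or $\hat\Sigma^F$, then for every positive definite $\Sigma$,

$$\big|\mathcal R(\Sigma,\hat\Sigma^M)-\mathcal R(\Sigma,\hat\Sigma)-\Delta(\Sigma)\big|\le\kappa\,(7+\sqrt\kappa).$$

**Proof.** Put $\eta=(d_p-d_1)/d_1$, so that $\eta\le2\kappa$. All the factors below lie in $[d_1,d_p]$, where the logarithm has Lipschitz constant $1/d_1$. We pass from (5.2) to $\Delta(\Sigma)$ in four steps.

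(i) The first term of (5.2) vanishes for $\hat\Sigma^U$, which is an average of rotated versions of $\hat\Sigma^M$. For $\hat\Sigma^I$ it equals $2E\sum_k\delta_k\sum_i\rho_{ik}(1-\rho_{ik})$ (Perron 1990, proof of theorem 3.4). For $\hat\Sigma^F$ it is (5.4). In each case it lies between 0 and $p(d_p-d_1)/2\le\eta/4$.

(ii) By (5.1), for each $k$ the positive parts of $\rho_{ik}-f_{ik}$ sum to at most 1, and so do the negative parts. Hence $|\sum_i\log(\psi_i/\psi_i^F)|\le\eta$.

(iii) For fixed $k$, the differences $f_{ik}-\ell_i/(\ell_i+\lambda_k)$ all have the same sign. With $X_k=\operatorname{tr}S(S+\lambda_kI)^{-1}$, it follows that

$$\sum_i|\log\psi_i^F-\log\bar\psi(\ell_i)|\le d_1^{-1}\sum_k\delta_k|X_k-k| .$$

For $\lambda=\lambda_k$ and $m=n$, the root of (3.1) is $t_k(\Sigma)$. So $|EX_k-k|\le1$ by corollary 3.1. Write $S=\Sigma^{1/2}G^tG\Sigma^{1/2}$. The squared norm of the gradient of $X_k$ with respect to $G$ is

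$$4\lambda_k^2\operatorname{tr}\Sigma S(S+\lambda_kI)^{-4}\le\tfrac14\operatorname{tr}\Sigma S^{-1}.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}X_k\le\kappa/4$. The expected error of this step is thus at most $\eta(1+\sqrt\kappa/2)$.

(iv) The poles $-\lambda_k$ of $\bar\psi$ are distinct and have positive residues, and $\bar\psi(\pm\infty)=d_1>0$. Its zeros therefore interlace its poles, and $\bar\psi(x)=d_1\prod_k(x+z_k)/(x+\lambda_k)$ with $z_k>\lambda_k$. As $\bar\psi(0)=d_p$,

$$\log\bar\psi(x)=\log d_p-\sum_k\int_{\lambda_k}^{z_k}\frac{x}{x+\lambda}\,\frac{d\lambda}{\lambda},\qquad \sum_k\int_{\lambda_k}^{z_k}\frac{d\lambda}{\lambda}=\log\frac{d_p}{d_1}\le\eta .$$

Corollary 3.1 now gives $|E\sum_i\log\bar\psi(\ell_i)-\int\log\bar\psi\,d\mu|\le\eta$.

The four errors add up to at most $\eta(13/4+\sqrt\kappa/2)\le\kappa(7+\sqrt\kappa)$. □

Note that if $p/n\to c\in(0,1)$, the error in theorem 5.3 stays bounded. If the condition number of $\Sigma$ also stays bounded, the gain itself is at least a constant multiple of $p$. Indeed, for some constant $C$ we then have $\ell_1/\ell_p\le C$ with probability tending to one. On that event $f_{ik}\ge k/(Cp)$ and $1-f_{ik}\ge(p-k)/(Cp)$. Each row of $(f_{ik}-f_{i,k-1})$ thus gives weight bounded away from zero to the first third and to the last third of the $d_k$. By strict concavity of the logarithm, each row contributes at least a positive constant to (5.2) for $\hat\Sigma^F$, and theorem 5.3 transfers the conclusion to the other two estimators.

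## 6. Appendix

Part b) of the first lemma is Darroch's (1964) relation between the mean and the mode of a sum of Bernoulli variables. Part a) is a slightly sharper form of it.

**Lemma 6.1.** Let $L$ be positive diagonal of order $p$, and write $e_k=e_k(L)$, $t_k=t_k(L)$.

a) $(k+1)e_{k+1}/e_k\le k/t_k$ for $1\le k\le p-1$.

b) $t_{k-1}\le e_{k-1}/e_k\le t_k$ for $1\le k\le p$.

**Proof.** a) Let $\pi_i=\ell_ie_{k-1}(L_i)/e_k$ and $f_i=F_k(L)_{ii}$. Both sum to $k$. Moreover $\pi_i=\theta_i\ell_i/(1+\theta_i\ell_i)$ with $\theta_i=e_{k-1}(L_i)/e_k(L_i)$.

By Newton's inequalities, $e_k/e_{k-1}$ is nondecreasing in each variable. So $\theta_i\ge\theta_j$ whenever $\ell_i\ge\ell_j$. Since $\pi_i-f_i$ has the sign of $\theta_i-t_k$, there is a number $\ell^*$ with $(\ell_i-\ell^*)(\pi_i-f_i)\ge0$ for all $i$. Summing over $i$, we obtain

$$(k+1)e_{k+1}/e_k=\sum_i\ell_i(1-\pi_i)\le\sum_i\ell_i(1-f_i)=k/t_k .$$

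b) The left inequality is trivial for $k=1$ and follows from a) otherwise. Applied to $L^{-1}$, with $p-k+1$ in place of $k$, it gives the right inequality. □

The next lemma uses the following theorem of Gårding (1959).

**Theorem (Gårding).** Let $\phi$ be a real homogeneous polynomial with $\phi(e)>0$. Suppose that $x\mapsto\phi(y+xe)$ has only real zeros for every real vector $y$. Then the same is true when $e$ is replaced by any point of the connected component of $\{\phi>0\}$ containing $e$.

The averaging over reflections in the proof is adapted from Marcus, Spielman and Srivastava (2018) and Hall, Puder and Sawin (2018).

**Lemma 6.2.** Let $O$ be uniform on the group $\mathcal O$ of orthogonal matrices fixing every point of a given subspace of dimension $m$. Fix a positive definite $V$. For positive definite $A$ let $h_A(z)=E\det(zA+OVO^t)$ and $\nu(A)=h_A'(1)/h_A(1)$.

a) The zeros of $h_A$ are real and negative.

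b) $0\le\nu(A+vv^t)-\nu(A)\le1$ for every vector $v$.

c) $|\nu(C^tAC)-\nu(A)|\le m$ for every $C\in O(p)$.

**Proof.** We start with two observations.

First, let $H=I-2aa^t$ be a reflection, $\|a\|=1$, and let $X$ be symmetric. Then $HXH-X=ab^t+ba^t$, where $b=2(a^tXa)a-2Xa$ is orthogonal to $a$. Hence

$$X+v_+v_+^t=HXH+v_-v_-^t,\qquad v_\pm=(a\pm b)/\sqrt2\ne0. \tag{6.1}$$

Second, let $f$ and $g$ be real polynomials of degrees $p$ and $p-1$ with positive leading coefficients. If $f+sg$ has only real zeros for every real $s$, then

$$\operatorname{Im}\{g(z)/f(z)\}<0\quad\text{for }\operatorname{Im}z>0. \tag{6.2}$$

Indeed, on the upper half plane $g/f$ is analytic and takes no nonzero real value. Being an open map, it does not take the value 0 either. Its behaviour at infinity determines the sign.

a) For a probability measure $\pi$ on $\mathcal O$ and symmetric $X,Y$, put

$$\phi_\pi(X,Y)=\int\det(X+OYO^t)\,\pi(dO).$$

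Call $\pi$ *good* if the monic polynomial $x\mapsto\phi_\pi(xI+X,Y)$ has only real zeros for all $X,Y$. The point mass at $I$ is good, and the good measures form a weakly compact set.

Let $\pi$ be good and let $H\in\mathcal O$ be a reflection. We claim that $(\pi+H\pi)/2$ is good. Denote the common value in (6.1) by $X'$. A determinant is affine along a rank one direction, so

$$\phi_\pi(xI+X'+sv_\pm v_\pm^t,\,Y)=f(x)+sg_\pm(x),$$

and (6.2) holds for both $g_+/f$ and $g_-/f$. Since $\phi_{H\pi}(X,Y)=\phi_\pi(HXH,Y)$, the polynomial belonging to $(\pi+H\pi)/2$ is $f-(g_++g_-)/2$. By (6.2) it has no zero in the upper half plane, which proves the claim.

Choose a good $\pi$ that minimizes the $L^2$ norm of $\phi_\pi$ with respect to the weight $\exp(-\operatorname{tr}X^2-\operatorname{tr}Y^2)$. The polynomial $\phi_{H\pi}$ has the same norm. The claim and strict convexity force $\phi_{H\pi}=\phi_\pi$ for every reflection $H\in\mathcal O$. These reflections generate $\mathcal O$, so $\phi_\pi(O^tXO,Y)=\phi_\pi(X,Y)$ for all $O\in\mathcal O$. Averaging over $O$ shows that $\phi_\pi$ equals the polynomial $\phi$ of the uniform distribution. The uniform distribution is therefore good.

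Since $\phi(A,0)=\det A$, Gårding's theorem allows us to replace the direction $(I,0)$ by $(A,0)$. Thus $z\mapsto\phi(zA+X,Y)$ has only real zeros for all $X,Y$. In particular this holds for $h_A(z)=\phi(zA,V)$, which is positive for $z\ge0$.

b) Let $v\neq0$ and write $\phi(zA+svv^t,V)=h_A(z)+sg(z)$. By the preceding paragraph, (6.2) holds for $g/h_A$. Hence $g(z)/h_A(z)=\sum_rc_r/(z+z_r)$ with $c_r>0$ and $z_r>0$. Since $h_{A+vv^t}(z)=h_A(z)+zg(z)$,

$$\nu(A+vv^t)-\nu(A)=\frac{\sum_rc_rz_r/(1+z_r)^2}{1+\sum_rc_r/(1+z_r)}\in[0,1].$$

c) By b) and (6.1), $|\nu(HAH)-\nu(A)|\le1$ for every reflection $H\in O(p)$. Also $\nu(O^tAO)=\nu(A)$ for $O\in\mathcal O$. By Householder's construction, every $C\in O(p)$ is a product of at most $m$ reflections and an element of $\mathcal O$. □
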